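# A Kunita–Watanabe theorem and minimal variance hedging for processes driven by fractional Brownian motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $B$ be $m$-dimensional fractional Brownian motion with Hurst parameter $(H_1,\dots,H_m)\in(0,1)^m$, and let $S=\sigma B$ for a constant matrix $\sigma$. By regressing the past of $B$ on the future increments of $S$ we construct a second filtration and a family of Gaussian martingales in it. We prove that the adapted Wick–Itô integrals $\int_0^T\pi\,\delta S$ lie in the closed span of the classical Itô integrals of these martingales. They are dense in that span if and only if $H_j\ge\frac14$ for every component $B_j$ entering $S$.

Under this condition, portfolio problems with smooth deterministic drift, no constraints and an $L^2$-continuous terminal reward have the same value as classical Itô control problems. For zero drift we determine the minimal hedging variance of every square integrable claim. In a class of two-factor markets we also find an optimal portfolio for European options in closed form.

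*AMS subject classifications.* Primary 60G22, 93E20, 60H05; Secondary 60H07, 91G20.

*Key words and phrases:* Fractional Brownian motion, Wick–Itô integral, Kunita–Watanabe decomposition, stochastic control, incomplete market.

## 1 Introduction

Fix $T>0$ and $(H_1,\dots,H_m)\in(0,1)^m$. Throughout, $B(t)=(B_1(t),\dots,B_m(t))$, $0\le t\le T$, is the centered Gaussian process with

$$\mathbb E[B_j(s)B_k(t)]=\tfrac12\big(s^{2H_j}+t^{2H_j}-|t-s|^{2H_j}\big)\delta_{jk}.\tag{1.1}$$

Its law is $\mu$, its completed filtration is $\mathcal F_t$, and $L^2=L^2(\mathcal F_T,\mu)$. A controller observes all of $B$ but acts only through

$$S(t)=\sigma B(t),\tag{1.2}$$

where $\sigma$ is a constant $d\times m$ matrix of rank $d\ge1$. Let $H_*$ be the smallest $H_j$ for which the $j$-th column of $\sigma$ is nonzero. The minimal variance hedging problem for a claim $F\in L^2$ is to find

$$J^*(F)=\inf_{z,\pi}\ \mathbb E\Big[\Big(F-z-\int_0^T\pi(t)\,\delta S(t)\Big)^2\Big].\tag{1.3}$$

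Here $z\in\mathbb R$, the portfolio $\pi$ is adapted, and the integral is the Wick–Itô (divergence) integral of [DHP], [N].

For Brownian motion, (1.3) is solved by the Kunita–Watanabe decomposition [KW], [FS]. For other Hurst parameters that argument breaks down: integrals over disjoint time intervals are correlated, and their second moments involve Malliavin derivatives of $\pi$.

Biagini, Hu, Øksendal and Sulem [BHØS] approached the problem, for $H_j>\frac12$, through a sufficient maximum principle. It includes a sign condition on Malliavin derivatives which must hold against every competing control. They applied it to $S=B_1+B_2$ and the linear claim $F=B_1(T)$, for which the optimal portfolio is deterministic. Biagini and Øksendal [BØ] studied (1.3) further by means of a multi-dimensional isometry. When all the noise is traded, there are Clark–Ocone formulas in spaces of stochastic distributions [HØ], [EH], but they can fail in $L^2$ [BE], [Be]; see also [F] for a recent operator approach. We know of no previous general determination of (1.3) for nonlinear claims in an incomplete fractional market.

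We show here that (1.3) is a martingale problem in a different filtration. Let $\mathcal G_t$ be generated by the residuals

$$B_j(s)-\mathbb E\big[B_j(s)\,\big|\,S(r)-S(t),\ t\le r\le T\big],\qquad s\le t,\quad 1\le j\le m.\tag{1.4}$$

These $\sigma$-algebras increase from the trivial one to $\mathcal F_T$. Their Gaussian martingales split into a traded and an untraded family. Our results are as follows.

1. Every adapted Wick–Itô integral of $S$ lies in the closed span of the Itô integrals of the traded family. The Wick–Itô integrals are dense in that span if and only if $H_*\ge\frac14$ (Theorem 4.1). In that case we obtain $J^*(F)$ for every $F\in L^2$ (Corollary 4.2). Below $\frac14$, even a market with one noise and one stock has a whole half-line of call prices (Theorem 4.3).

2. For $H_*\ge\frac14$ and smooth deterministic drift, every unconstrained portfolio problem with an $L^2$-continuous terminal reward has the same value as a classical one. If the reward is concave in wealth and otherwise depends on $k$ Gaussian variables, the classical problem is Markovian of dimension $k+1$ (Theorem 5.1).

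3. For $H_*\ge\frac14$ and European claims, $J^*$ is a single integral built from two linear regression errors (Theorem 6.1). In the market of [BHØS], the unhedgeable fraction of the variance of a call tends to $0$ as the strike grows. For Brownian motion it is $\frac12$ at every strike (Theorem 6.2).

4. For one traded noise with Hurst parameter above $\frac12$ and one independent untraded noise, we give an explicit optimal portfolio for European payoffs with square integrable derivative (Theorem 6.3). For general claims the infimum in (1.3) need not be attained.

Two ingredients have precedents. Forward and backward innovations are used together in linear systems theory and Wiener–Hopf design [LP], [YJB], and Theorem 4.1 can be seen as a nonlinear counterpart of that method. The index $\frac14$ is known from the convergence of Wick–Riemann sums [NT], the domain of the divergence [CN] and the equivalence of Gaussian measures [vZ]. Our statement concerns all adapted integrands at once, and the critical index falls on the positive side.

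All gains in this paper are Wick–Itô gains, as in [BHØS]. They differ from pathwise trading gains. See [BH] for the economic objections to the Wick convention and [MSV] for pathwise replication.

## 2 Preliminaries

We collect the facts that we need; see [J] and [N] for the Gaussian analysis. The letter $c$ denotes positive constants.

Let $\mathcal H$ be the completion of the $\mathbb R^m$-valued step functions on $[0,T]$ in the norm

$$\|h\|^2=\mathbb E\Big[\Big(\int_0^Th\,dB\Big)^2\Big]=\sum_{j=1}^mc_j\int_{\mathbb R}|\hat h_j(\lambda)|^2|\lambda|^{1-2H_j}d\lambda .\tag{2.1}$$

We identify $h\in\mathcal H$ with the Gaussian variable $\int h\,dB$.

The last expression in (2.1) also defines a Hilbert space $\mathcal H(\mathbb R)\supset\mathcal H$ of tempered distributions. Pairing with a Schwartz function is a bounded functional on it, with a norm that is unchanged by translation. Multiplication by the indicator of an interval is bounded on $\mathcal H(\mathbb R)$, uniformly in the interval. Indeed, on the Fourier side it is a combination of two modulated Hilbert transforms, and the Hilbert transform is bounded on $L^2(|\lambda|^ad\lambda)$ for $|a|<1$ [D, Chapter 7].

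Hence the operators

$$Q_th=\mathbf 1_{[0,t]}h$$

are uniformly bounded idempotents on $\mathcal H$. The map $t\mapsto Q_th$ is continuous, since this holds for step functions. The range $\mathcal H_t$ of $Q_t$ is the closed span of the $B_j(s)$, $s\le t$. Put

$$\mathcal M_t=\overline{\operatorname{span}}\{S_i(r)-S_i(t):\ t\le r\le T,\ 1\le i\le d\}\subset\mathcal H.$$

For a closed subspace $V\subset\mathcal H$, let $P_V$ be the orthogonal projection onto $V$. Let $\mathcal P(V)$ be the algebra of polynomials in elements of $V$. It is spanned by $1$ and the Wick products $h_1\diamond\dots\diamond h_n$ with $h_i\in V$. The map

$$h_1\otimes\dots\otimes h_n\mapsto h_1\diamond\dots\diamond h_n\tag{2.2}$$

extends to a bounded map of $\mathcal H^{\otimes n}$ onto the $n$-th Wiener chaos. Conditioning a Wick product on $\sigma(V)$ replaces each factor $h_i$ by $P_Vh_i$. The exponentials $\mathcal E(h)=\exp(h-\frac12\|h\|^2)$ of step functions span a dense subspace of $L^2$ and of the domain $\mathbb D^{1,2}$ of the Malliavin derivative $D$.

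Let $\delta$ be the adjoint of $D$. For $\psi,Z\in\mathcal P(\mathcal H)$ and $h\in\mathcal H$,

$$\delta(\psi\otimes h)=\psi\diamond h=\psi h-\langle D\psi,h\rangle,\qquad \mathbb E[(\psi\diamond h)Z]=\mathbb E[\psi\langle DZ,h\rangle].\tag{2.3}$$

In particular, $\psi\diamond h=\psi h$ if $\psi\in\mathcal P(V)$ and $h\perp V$. On the $n$-th chaos of $L^2(\mu;\mathcal H)$ the norm of $\delta$ is at most $\sqrt{n+1}$. If $u\in\operatorname{Dom}\delta$ has chaos components $u_n$, then $\delta(u)=\sum_n\delta(u_n)$.

We call $u$ *admissible*, and write $u\in\mathcal A$, if $u\in L^2(\mu;\mathcal M_0)\cap\operatorname{Dom}\delta$ and $Q_tu$ is $\mathcal F_t$-measurable for every $t$. A portfolio process $\pi$ corresponds to $u=\sigma^T\pi$, and $\int_0^T\pi\,\delta S=\delta(u)$. The infimum in (1.3) is taken over $\mathcal A$.

A *simple* portfolio is a finite sum of terms $\psi\otimes(S_i(t)-S_i(s))$ with $s<t$ and $\psi\in\mathcal P(\mathcal H_s)$. Let $\mathcal K$ be the space of gains $\delta(u)$ of simple portfolios. By the next lemma, every class of portfolios between the simple ones and $\mathcal A$ gives the same value in (1.3).

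**Lemma 2.1** *For every $u\in\mathcal A$ there are simple $u^k$ such that $u^k\to u$ in $L^2(\mu;\mathcal H)$ and $\delta(u^k)\to\delta(u)$ in $L^2$.*

**Proof** Chaos projections commute with conditioning on $\mathcal F_t$, so each $u_n$ is admissible. We may therefore assume that $u$ lies in the $n$-th chaos, and it suffices to approximate it in $L^2(\mu;\mathcal H)$ within that chaos.

Let $\varphi_\varepsilon$ be a smooth probability density supported in $(0,\varepsilon)$, and put $u^\varepsilon=\varphi_\varepsilon*u$. By (2.1) and dominated convergence, $u^\varepsilon\to u$ in $L^2(\mu;\mathcal H(\mathbb R))$. Hence $\mathbf 1_{[0,T]}u^\varepsilon\to u$ as well.

Fix $\varepsilon$. The vector $u^\varepsilon(t)$ is a bounded linear function of $Q_tu$ with values in the range of $\sigma^T$. It is therefore $\mathcal F_t$-measurable and belongs to the $n$-th chaos. Moreover, $t\mapsto u^\varepsilon(t)$ has a bounded derivative in $L^2(\mu;\mathbb R^m)$.

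Freeze $u^\varepsilon$ at the left endpoints of a uniform partition of $[0,T]$ with mesh $\eta$, and let $e$ be the error on $[0,T]$. A direct estimate and an integration by parts on each cell give

$$\|\hat e(\lambda)\|_{L^2(\mu)}\le c\min(\eta,|\lambda|^{-1}).$$

By (2.1), $\mathbb E\|e\|^2\le c\sum_j\eta^{2H_j}\to0$. Finally, approximate each of the finitely many frozen values by polynomials in the same chaos that are measurable at the same time. $\square$

## 3 A hidden filtration

Put $\mathcal N_t=\mathcal H_t+\mathcal M_0$. Since $Q_t\mathcal M_0\subset\mathcal M_0$, we have

$$\mathcal M_t=\mathcal M_0\cap\ker Q_t,\qquad \mathcal N_t=\mathcal H_t+\mathcal M_t=\{h:\ (I-Q_t)h\in\mathcal M_0\}.\tag{3.1}$$

Thus $\mathcal N_t$ is closed. It increases from $\mathcal M_0$ to $\mathcal H$, while $\mathcal M_t$ decreases from $\mathcal M_0$ to $\{0\}$. Define

$$A_t=P_{\mathcal M_0}-P_{\mathcal M_t},\qquad C_t=P_{\mathcal N_t}-P_{\mathcal M_0},\qquad \Pi_t=A_t+C_t .\tag{3.2}$$

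These are increasing families of orthogonal projections, with $A_sC_t=0$, $\Pi_0=0$ and $\Pi_T=I$. The range of $\Pi_t$ is

$$\mathcal V_t=\mathcal N_t\ominus\mathcal M_t=\{h-P_{\mathcal M_t}h:\ h\in\mathcal H_t\}.$$

We let $\mathcal G_t$ be the completion of $\sigma(\mathcal V_t)$. This is the filtration (1.4).

**Lemma 3.1** *The families $A_t$ and $C_t$ are strongly continuous.*

**Proof** The one-sided limits of a monotone family of projections are the projections onto the intersection, or the closed union, of the ranges. Let $t_n\to t$ monotonically.

By (3.1) and the strong continuity of $Q$, a vector in all the $\mathcal M_{t_n}$ lies in $\mathcal M_t$, and a vector in all the $\mathcal N_{t_n}$ lies in $\mathcal N_t$. Conversely, $h\in\mathcal M_t$ is the limit of $(I-Q_{t_n})h\in\mathcal M_{t_n}$, and $h\in\mathcal N_t$ is the limit of $Q_{t_n}h+(I-Q_t)h\in\mathcal N_{t_n}$. $\square$

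It follows that the filtration $\mathcal G_t$ is continuous. For $h\in\mathcal H$, the Gaussian processes $A_th$ and $C_th$ are adapted to it and have continuous variances. Their increments after time $s$ are independent of $\mathcal G_s$. We use their continuous versions, which are martingales with deterministic brackets $\|A_th\|^2$ and $\|C_th\|^2$. The two families are independent, and $\Pi_th=\mathbb E[h\,|\,\mathcal G_t]$. We call the $A_th$ *traded* and the $C_th$ *untraded*.

Let $\mathcal I$ be the closed span of the classical Itô integrals $\int_0^T\psi(t)\,dA_th$, where $h\in\mathcal H$, $\psi$ is $\mathcal G$-predictable and $\mathbb E\int\psi^2\,d\|A_th\|^2<\infty$. Define $\mathcal R$ in the same way with $C$ in place of $A$. Approximation by elementary integrands shows that $\mathcal I$ and $\mathcal R$ are the closures of

$$\begin{aligned}\mathcal I_0&=\operatorname{span}\{\psi h:\ s\le T,\ \psi\in\mathcal P(\mathcal V_s),\ h\in\mathcal M_s\},\\ \mathcal R_0&=\operatorname{span}\{\psi\eta:\ s\le T,\ \psi\in\mathcal P(\mathcal V_s),\ \eta\in\mathcal N_s^\perp\}.\end{aligned}\tag{3.3}$$

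**Lemma 3.2** *We have the orthogonal decomposition $L^2=\mathbb R\oplus\mathcal I\oplus\mathcal R$.*

**Proof** Orthogonality follows from the classical Itô isometry. The classical Itô formula gives

$$\mathcal E(h)=1+\int_0^T\mathcal E(\Pi_th)\,dA_th+\int_0^T\mathcal E(\Pi_th)\,dC_th,\tag{3.4}$$

and the exponentials are total in $L^2$. $\square$

**Example 3.3** Let $m=2$ and $S=B_1$. Let $W_2$ be the innovation Brownian motion of $B_2$, and let $W$ be that of the reversed process $B_1(T)-B_1(T-t)$. Put $W_1(t)=W(T)-W(T-t)$. Then $\mathcal G_t$ is the filtration of $(W_1,W_2)$, and $\mathcal I$ consists of the Itô integrals with respect to $W_1$. Thus the traded noise is factorized backwards in time and the untraded noise forwards.

## 4 A fractional Kunita–Watanabe theorem

We can now compare the two kinds of integral. The Wick–Itô integrands are adapted to $\mathcal F_t$ and the Itô integrands to $\mathcal G_t$.

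**Theorem 4.1 (The fractional Kunita–Watanabe theorem)**

*a) For all Hurst parameters, $\delta(u)\in\mathcal I$ for every $u\in\mathcal A$.*

*b) The set $\{\delta(u):u\in\mathcal A\}$ is dense in $\mathcal I$ if and only if $H_*\ge\frac14$.*

**Proof** By Lemma 2.1, the closure of the set in b) is $\overline{\mathcal K}$.

*Step 1: $\mathcal K\subset\mathcal I$.* Let $\psi\in\mathcal P(\mathcal H_s)$ and $h\in\mathcal M_s$. The variable $\psi\diamond h$ is centered. By Lemma 3.2 and (3.3), it suffices to show that it is orthogonal to $\chi\eta$ whenever $\chi\in\mathcal P(\mathcal V_r)$ and $\eta\perp\mathcal N_r$. Since $\eta\perp\mathcal M_0$, (2.3) gives

$$\mathbb E[(\psi\diamond h)\chi\eta]=\mathbb E[\eta\,\psi\,\langle D\chi,h\rangle].$$

If $r\le s$, then $h\in\mathcal M_r\perp\mathcal V_r$, so $\langle D\chi,h\rangle=0$. If $r>s$, then $\psi\langle D\chi,h\rangle\in\mathcal P(\mathcal N_r)$ is independent of $\eta$. The expectation vanishes in both cases, which proves a).

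*Step 2: if $H_*\ge\frac14$, then $\mathcal I_0\subset\overline{\mathcal K}$.* A generator $\psi h$ of $\mathcal I_0$ equals $\psi\diamond h$. Since $\mathcal V_s\subset\mathcal H_s+\mathcal M_s$, it is a finite sum of Wick products whose factors lie in $\mathcal H_s$ or $\mathcal M_s$, at least one of them in $\mathcal M_s$. By polarization it is enough to prove

$$p\diamond h^{\diamond n}\in\overline{\mathcal K}\qquad\text{for }p\in\mathcal P(\mathcal H_s),\ h\in\mathcal M_s,\ n\ge1 .\tag{4.1}$$

By the continuity of (2.2), we may assume that $h$ is a step function on a dyadic partition of $[s,T]$, with values in the range of $\sigma^T$.

Take a finer dyadic partition $(t_i)$ with mesh $\varepsilon$. Put $y_i=Q_{t_i}h$ and $\Delta_i=y_{i+1}-y_i$, so that $y_0=0$. Telescoping gives

$$h^{\diamond n}=n\sum_iy_i^{\diamond(n-1)}\diamond\Delta_i+\sum_{k=2}^n\binom nk\sum_iy_i^{\diamond(n-k)}\diamond\Delta_i^{\diamond k}.\tag{4.2}$$

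The Wick product of $p$ with the first sum belongs to $\mathcal K$. The subspace $\overline{\mathcal K}$ is weakly closed, and (2.2) is weakly continuous. So (4.1) follows once we show that, for $2\le k\le n$,

$$r_k=\sum_iy_i^{\otimes(n-k)}\otimes\Delta_i^{\otimes k}\longrightarrow0\quad\text{weakly in }\mathcal H^{\otimes n}\text{ as }\varepsilon\to0 .$$

Let $\rho_j(i,l)$ be the covariance of the increments of $B_j$ over cells $i$ and $l$. Then $|\rho_j(i,l)|\le\varepsilon^{2H_j}$. If $H_j\ge\frac12$, these covariances are nonnegative and their sum is at most $T^{2H_j}$. If $H_j<\frac12$, the off-diagonal ones are negative while the total sum is nonnegative, so $\sum_{i,l}|\rho_j(i,l)|\le2T\varepsilon^{2H_j-1}$. Summing over the components $j$ that enter $S$, we get

$$\|r_k\|^2\le c\sum_{i,l}\langle\Delta_i,\Delta_l\rangle^2\le c\sum_j\sum_{i,l}\rho_j(i,l)^2\le c\sum_j\varepsilon^{\min(2H_j,\,4H_j-1)} .\tag{4.3}$$

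Thus $r_k\to0$ strongly if $H_*>\frac14$, and $r_k$ is bounded if $H_*=\frac14$. For step functions $g_1,\dots,g_n$,

$$|\langle r_k,g_1\otimes\dots\otimes g_n\rangle|\le c\,\max_i\|\Delta_i\|\sum_i|\langle\Delta_i,g_n\rangle|\longrightarrow0,$$

because $t\mapsto\langle Q_th,g_n\rangle$ has bounded variation by (1.1). These tensors are total, so $r_k\to0$ weakly in the critical case too.

*Step 3: if $H_*<\frac14$, then $\overline{\mathcal K}\ne\mathcal I$.* Choose $i,j$ with $\sigma_{ij}\ne0$ and $H_j<\frac14$. For a step function $h$, let $\iota h=h_j\in L^2[0,T]$. By Plancherel's theorem, Cauchy–Schwarz and (2.1), every $\varphi\in L^2[0,T]$ satisfies

$$\Big(\int_0^T\varphi\,\iota h\,dt\Big)^2\le c\|h\|^2\int_{\mathbb R}|\hat\varphi|^2|\lambda|^{2H_j-1}d\lambda=c'\|h\|^2\int_0^T\!\!\int_0^T\frac{\varphi(s)\varphi(t)}{|s-t|^{2H_j}}\,ds\,dt .$$

The last kernel is square integrable, since $4H_j<1$. Hence $\iota$ extends to a bounded operator on $\mathcal H$, and $\iota\iota^*$ is dominated by a positive Hilbert–Schmidt operator. By the min–max principle, $\iota\iota^*$ and $\iota^*\iota$ are Hilbert–Schmidt. So there is a $Z$ in the second chaos with

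$$\mathbb E[Z\,(g\diamond h)]=\int_0^T\iota g\;\iota h\,dt,\qquad g,h\in\mathcal H .$$

The second chaos component of a generator of $\mathcal K$ is $g\diamond h$ with $g\in\mathcal H_s$ and $h\in\mathcal M_s$. Here $\iota g$ vanishes after $s$ and $\iota h$ vanishes before $s$. Hence $Z\perp\mathcal K$.

On the other hand, $\xi=S_i(T)$ satisfies $\xi^{\diamond2}=2\int_0^TA_t\xi\,dA_t\xi\in\mathcal I$, and $\mathbb E[Z\xi^{\diamond2}]=\sigma_{ij}^2T\neq0$. $\square$

Let $\mathcal C_t$ be the $\sigma$-algebra generated by the range of $C_t$.

**Corollary 4.2** *Assume $H_*\ge\frac14$, and decompose $F\in L^2$ as $F=\mathbb E[F]+G^*+R^*$ with $G^*\in\mathcal I$ and $R^*\in\mathcal R$. A sequence $(z_k,u^k)$ is minimizing in (1.3) if and only if $z_k\to\mathbb E[F]$ and $\delta(u^k)\to G^*$ in $L^2$. Along any partitions $(t_i)$ of $[0,T]$ with mesh tending to $0$,*

$$J^*(F)=\mathbb E[(R^*)^2]=\lim\sum_i\mathbb E\Big[\big(\mathbb E[F\,|\,\mathcal G_{t_i}\vee\mathcal C_{t_{i+1}}]-\mathbb E[F\,|\,\mathcal G_{t_i}]\big)^2\Big].\tag{4.4}$$

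**Proof** Everything except the last equality follows from Theorem 4.1 and Pythagoras' theorem.

The differences of conditional expectations in (4.4) are mutually orthogonal projections, so their sum is a contraction of $L^2$. It sends $\mathcal E(h)$ to

$$\sum_i\int_{t_i}^{t_{i+1}}\mathcal E(A_{t_i}h+C_th)\,dC_th,$$

which converges to the last term of (3.4). The sums therefore converge strongly to the projection onto $\mathcal R$. $\square$

The failure below $\frac14$ affects prices as well. A *pricing density* is a $Z\in L^2$ with $Z>0$, $\mathbb E[Z]=1$ and $\mathbb E[Z\delta(u)]=0$ for all $u\in\mathcal A$.

**Theorem 4.3** *Let $m=d=1$ and $S=B$, with Hurst parameter $H$. If $H\ge\frac14$, the only pricing density is $1$. If $H<\frac14$, then for each $K\in\mathbb R$ every number in $[\mathbb E(B(T)-K)^+,\infty)$ equals $\mathbb E[Z(B(T)-K)^+]$ for some pricing density $Z$.*

**Proof** Here $\mathcal R=\{0\}$, so the first assertion follows from Theorem 4.1.

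Let $H<\frac14$. On an auxiliary space take a bounded continuous martingale $M$, independent of $B$, with $M(0)=0$ and $d\langle M\rangle\le\Lambda\,dt$. We claim that the law of $B+M$ has a density in $L^2$. The Gaussian analogue of this claim is in [vZ].

Let $M_n$ be the piecewise linear interpolation of $M$ on the $n$-th dyadic partition. By the Cameron–Martin theorem, the law of $B+M_n$ has density $Z_n=\mathbb E_M[\mathcal E(\iota^*\dot M_n)]$. With an independent copy $M'$ and the inner product $(\cdot,\cdot)$ of $L^2[0,T]$,

$$\mathbb E[Z_n^2]=\mathbb E\big[\exp(\iota\iota^*\dot M_n,\dot M_n')\big].$$

By Step 3 above we can write $\iota\iota^*=L_0+L$, where $L_0$ has a dyadic step kernel and $\|L\|_{HS}\le1/(2\Lambda)$. For large $n$, the term $(L_0\dot M_n,\dot M_n')$ is a fixed bilinear form in finitely many increments of $M$ and $M'$. It is therefore bounded by a constant.

The bound on $\langle M\rangle$ gives $\mathbb E[\exp(\varphi,\dot M_n)]\le\exp(\frac\Lambda2(\varphi,\varphi))$ for all $\varphi\in L^2[0,T]$. Let $\Gamma$ be an independent centered Gaussian vector in $L^2[0,T]$ with covariance $L^*L$. Using this inequality twice,

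$$\begin{aligned}\mathbb E\big[e^{(L\dot M_n,\dot M_n')}\big]&\le\mathbb E\big[e^{\frac\Lambda2(L\dot M_n,L\dot M_n)}\big]=\mathbb E\big[e^{\sqrt\Lambda(\Gamma,\dot M_n)}\big]\\&\le\mathbb E\big[e^{\frac{\Lambda^2}2(\Gamma,\Gamma)}\big]\le(1-\Lambda^2\|L\|_{HS}^2)^{-1/2}.\end{aligned}$$

So $(Z_n)$ is bounded in $L^2$. Since $M_n\to M$ uniformly, any weak limit point $Z$ is the density of the law of $B+M$. This proves the claim.

For step functions $h$ we have $\mathbb E[Z\mathcal E(h)]=\mathbb E[\exp\int h\,dM]$, and hence

$$\mathbb E[Z\,(h_1\diamond\dots\diamond h_k)]=\mathbb E\Big[\prod_l\int h_l\,dM\Big].$$

By the martingale property, this vanishes when $h_1,\dots,h_{k-1}$ are supported before $s$ and $h_k$ after $s$. Thus $Z\perp\overline{\mathcal K}$, and $1-a+aZ$ is a pricing density for $0\le a<1$.

Finally, Jensen's inequality gives $\mathbb E[Z(B(T)-K)^+]\ge\mathbb E[(M(T)-K)^+]$. The right side can be made arbitrarily large by scaling a nonzero $M$. $\square$

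## 5 Reduction to classical stochastic control

Consider the controlled system

$$dX(t)=\pi(t)\cdot\alpha(t)\,dt+\pi(t)\,\delta S(t),\qquad X(0)=z,\tag{5.1}$$

where $\alpha:[0,T]\to\mathbb R^d$ is smooth and deterministic. Extend $\alpha$ to a test function on $\mathbb R$. Since $\pi=(\sigma\sigma^T)^{-1}\sigma u$ for $u=\sigma^T\pi$, the functional $u\mapsto\int_0^T\pi\cdot\alpha\,dt$ is bounded on $\mathcal M_0$. Let $\theta\in\mathcal M_0$ represent it. For $u\in\mathcal A$ the terminal state is

$$X^u(T)=z+\langle u,\theta\rangle+\delta(u).$$

We compare (5.1) with the classical Itô system

$$dY(t)=\sum_{l=0}^k\psi_l(t)\big(d\langle A_th_l,\theta\rangle+dA_th_l\big),\qquad Y(0)=z.\tag{5.2}$$

A control in (5.2) consists of a number $k$, vectors $h_l\in\mathcal H$, and $\mathcal G$-predictable processes $\psi_l$ with $\mathbb E\int\psi_l^2\,d\|A_th_l\|^2<\infty$.

**Theorem 5.1 (Transfer principle)** *Assume $H_*\ge\frac14$.*

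*a) The terminal states of (5.1) and those of (5.2) have the same closure in $L^2$. Hence, for every continuous $J:L^2\to\mathbb R$, concave or not,*

$$\sup_{u\in\mathcal A}J(X^u(T))=\sup_YJ(Y(T)).\tag{5.3}$$

*b) Let $\xi=(\xi_1,\dots,\xi_k)\in\mathcal H^k$ and $J(X)=\mathbb E[g(X,\xi)]$. Suppose that $g$ is Borel and concave in its first variable, and that $|g(x,y)|\le cx^2+g_0(y)$ with $\mathbb E[g_0(\xi)]<\infty$. Put $\xi_0=\theta$. Then in (5.3) one may take $h_l=\xi_l$ for $0\le l\le k$, with integrands adapted to the finitely many martingales $A_t\xi_l$ and $C_t\xi_l$.*

**Proof** a) Let $\tau$ be the Cameron–Martin shift on $\mathcal P(\mathcal H)$, that is, the algebra automorphism with $\tau h=h+\langle h,\theta\rangle$. It maps every $\mathcal P(V)$ onto itself. It equals $\sum_nD_\theta^n/n!$, where $D_\theta=\langle D\,\cdot\,,\theta\rangle$, so it is $L^2$-bounded on polynomials of any fixed degree. By (2.3),

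$$\tau(\psi\diamond h)=\tau\psi\diamond h+\tau\psi\,\langle h,\theta\rangle,\qquad\tau(\psi h)=\tau\psi\,(h+\langle h,\theta\rangle).$$

Thus $z+\tau\mathcal K$ is the set of terminal states of simple portfolios in (5.1). It is dense among all terminal states of (5.1), by Lemma 2.1.

Likewise, $z+\tau\mathcal I_0$ is the set of terminal states of elementary polynomial controls in (5.2). It is dense among all terminal states of (5.2), by the Itô isometry and the inequality

$$\Big(\int_0^T\psi\,d\langle A_th,\theta\rangle\Big)^2\le\|\theta\|^2\int_0^T\psi^2\,d\|A_th\|^2 .$$

The spaces $\mathcal K$ and $\mathcal I_0$ are stable under chaos projections, and they have the same closure by Theorem 4.1. So each element of one is a limit of elements of the other that have bounded degree. Applying $\tau$ gives $\overline{\tau\mathcal K}=\overline{\tau\mathcal I_0}$.

b) Let $V$ be the closed span of all $A_t\xi_l$ and $C_t\xi_l$. It contains $\xi_0,\dots,\xi_k$ and is invariant under all $A_t$ and $C_t$, so $P_V$ commutes with these projections. For $\psi\in\mathcal P(\mathcal V_s)$ and $h\in\mathcal M_s$ it follows that

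$$\mathbb E\big[\psi\,(h+\langle h,\theta\rangle)\,\big|\,\sigma(V)\big]=\mathbb E[\psi\,|\,\sigma(V)]\,\big(P_Vh+\langle P_Vh,\theta\rangle\big).$$

The first factor on the right belongs to $\mathcal P(\Pi_sV)$. The vector $P_Vh$ belongs to the closed span of the $(A_t-A_s)\xi_l$ with $t\ge s$.

Hence, for $Y(T)\in z+\tau\mathcal I_0$, the variable $\mathbb E[Y(T)\,|\,\sigma(V)]$ is an $L^2$-limit of terminal states of the restricted kind. By Jensen's inequality its reward is at least $J(Y(T))$. The growth condition makes $J$ continuous on $L^2$, and the assertion follows. $\square$

In case b) the reward depends only on the terminal value of $(Y(t),\Pi_t\xi_1,\dots,\Pi_t\xi_k)$. This process is driven by finitely many continuous Gaussian martingales with deterministic brackets. After a deterministic time change it is an ordinary controlled diffusion in $\mathbb R^{k+1}$. The memory of the noise enters only through its deterministic coefficients.

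## 6 Solution of the minimal variance hedging problem for European claims

We return to (1.3). Let $\xi\in\mathcal H$ have variance $v>0$, and write

$$F=f(\xi)=\sum_{n\ge0}a_n\xi^{\diamond n}\in L^2,\qquad\Phi(y)=\sum_{n\ge0}n!\,a_n^2\,y^n\quad(0\le y\le v).$$

For $\zeta\in\mathcal H$ with $\|\zeta\|^2<v$, put

$$f_k(\zeta)=\sum_{n\ge k}\frac{n!}{(n-k)!}\,a_n\,\zeta^{\diamond(n-k)},\qquad\text{so that}\qquad\mathbb E[f_k(\zeta)^2]=\Phi^{(k)}(\|\zeta\|^2).\tag{6.1}$$

By Mehler's formula, $f_k(\zeta)$ is the $k$-th derivative at $x=\zeta$ of $x\mapsto\mathbb E[f(x+\sqrt{v-\|\zeta\|^2}\,N)]$, with $N$ standard normal. Thus $f_1$ and $f_2$ are the usual delta and gamma of the option.

Introduce the two linear regression errors

$$\begin{aligned}e_0(t)&=\operatorname{Var}\big(\xi\,\big|\,S(r)-S(t),\ r\ge t\big)=\operatorname{dist}(\xi,\mathcal M_t)^2,\\ e_1(t)&=\operatorname{Var}\big(\xi\,\big|\,\mathcal F_t;\ S(r)-S(t),\ r\ge t\big)=\operatorname{dist}(\xi,\mathcal N_t)^2.\end{aligned}$$

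Both are continuous, and $e_1$ decreases from $e_0(0)$ to $0$.

**Theorem 6.1 (The minimal variance)** *If $H_*\ge\frac14$, the gain $G^*$ of Corollary 4.2 and the minimal variance are*

$$G^*=\int_0^Tf_1(\Pi_t\xi)\,dA_t\xi,\qquad J^*(F)=-\int_0^T\Phi'\big(e_0(t)-e_1(t)\big)\,de_1(t).\tag{6.2}$$

**Proof** By (3.2), $\|\Pi_t\xi\|^2=e_0(t)-e_1(t)$ and $\|C_t\xi\|^2=e_1(0)-e_1(t)$. Once $\|\Pi_t\xi\|^2$ reaches $v$, all integrators are constant, so those times may be ignored. The Itô formula for Hermite polynomials gives

$$\xi^{\diamond n}=n\int_0^T(\Pi_t\xi)^{\diamond(n-1)}dA_t\xi+n\int_0^T(\Pi_t\xi)^{\diamond(n-1)}dC_t\xi,\qquad n\ge1 .$$

The two terms are the projections of $\xi^{\diamond n}$ onto $\mathcal I$ and $\mathcal R$. Multiplying by $a_n$ and summing gives the formula for $G^*$, together with $R^*=\int_0^Tf_1(\Pi_t\xi)\,dC_t\xi$. Now apply Corollary 4.2, the Itô isometry and (6.1). $\square$

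The market of [BHØS, Section 6] is

$$S=B_1+B_2,\qquad\xi=B_1(T),\qquad H_1,H_2\in(\tfrac12,1).\tag{6.3}$$

Put $\phi_j(s,r)=H_j(2H_j-1)|s-r|^{2H_j-2}$. The normal equation for the regression kernel $w$ that defines $e_0(t)$ is

$$\int_t^Tw(s)(\phi_1+\phi_2)(s,r)\,ds=\int_0^T\phi_1(s,r)\,ds,\qquad t<r<T .$$

At $t=0$ this is equation (6.17) of [BHØS]. For $f(x)=x$ we have $\Phi'=1$, and (6.2) reduces to their value $e_0(0)$.

If instead $H_1=H_2=\frac12$, then $e_0(t)=\frac12(T+t)$ and $e_1(t)=\frac12(T-t)$. In that case $J^*(F)=\frac12\operatorname{Var}F$ for every payoff. With long memory the answer depends strongly on the payoff.

**Theorem 6.2** *In the market (6.3), let $\gamma=H_1/(1-H_*)$, so that $\gamma>1$. There are numbers $0\le\lambda_n\le c\,n^{1-\gamma}$, independent of $f$, such that*

$$J^*(F)=\sum_{n\ge1}\lambda_n\,\mathbb E[(a_n\xi^{\diamond n})^2].$$

*In particular, the calls $F_K=(B_1(T)-K)^+$ satisfy $J^*(F_K)/\operatorname{Var}F_K\to0$ as $K\to\infty$.*

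**Proof** By (6.2), the expansion holds with

$$\lambda_n=-\frac nv\int_0^T\Big(\frac{e_0-e_1}v\Big)^{n-1}de_1 .$$

Put $\varepsilon=T-t$. Since $B_1(t)\in\mathcal N_t$, we have $e_1(t)\le\varepsilon^{2H_1}$. By (1.1), $\langle\xi,S(T)-S(t)\rangle\ge\frac12T^{2H_1-1}\varepsilon$. Therefore

$$v-e_0(t)=\|P_{\mathcal M_t}\xi\|^2\ge\frac{\langle\xi,S(T)-S(t)\rangle^2}{\varepsilon^{2H_1}+\varepsilon^{2H_2}}\ge c\,\varepsilon^{2-2H_*}\ge c\,e_1(t)^{1/\gamma}.$$

For $n\ge2$ this yields

$$\lambda_n\le\frac nv\int_0^\infty\exp\big(-c(n-1)y^{1/\gamma}\big)\,dy\le c'\,n^{1-\gamma}.$$

The unit vectors $F_K/\|F_K\|_{L^2}$ are supported on events whose probability tends to $0$, so they converge weakly to $0$. Their means and each fixed Hermite coefficient therefore tend to $0$. Since $\lambda_n\to0$, the last assertion follows. $\square$

**Remark** Suppose $H_1=H_2$ in (6.3). The fractional Clark–Ocone formula for a call is $F_K=\mathbb E[F_K]+\int f_1(B_1(t))\,\delta B_1(t)$. Treat this integrand as a given random coefficient and follow [BHØS, Section 6]. The adjoint process is then $q=(f_1(B_1)-\pi,\,-\pi)$, and the Hamiltonian condition is met by the half delta $\pi=\frac12f_1(B_1)$.

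Given $B_1$, the error of this hedge has conditional mean $\frac12(F_K-\mathbb E[F_K])$. Its variance is thus at least $\frac14\operatorname{Var}F_K$. By Theorem 6.2, the Hamiltonian condition alone, without the sign condition (5.11) of [BHØS], can miss the optimum by an arbitrarily large factor.

We finally construct an optimal portfolio. Consider the market

$$m=2,\qquad S=B_1,\qquad\xi=B_1(T)+B_2(T),\qquad H_1\in(\tfrac12,1),\quad H_2\in(0,1).\tag{6.4}$$

For $H_2>\frac12$ this is the market of [BHØS] with the roles of the two stocks exchanged. It also contains (6.3) when $H_1=H_2$: pass to the independent fractional Brownian motions $(B_1\pm B_2)/\sqrt2$ and rescale.

Let $\kappa=H_1-\frac12$. The prediction formula of Gripenberg and Norros [GN], applied to the reversed process, states that

$$P_{\mathcal M_t}B_1(t)=\int_t^T\Psi(t,r)\,dB_1(r),\qquad\Psi(t,r)=\frac{\sin\pi\kappa}{\pi\,(r-t)^{\kappa}(T-r)^{\kappa}}\int_0^t\frac{(t-s)^\kappa(T-s)^\kappa}{r-s}\,ds .\tag{6.5}$$

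Put $M(t)=\mathbb E[B_2(T)\,|\,\mathcal F_t]=C_t\xi$ and

$$\zeta_{t,r}=M(t)+B_1(t)-\int_t^r\Psi(t,s)\,dB_1(s),\qquad t\le r\le T .$$

Then $\zeta_{t,T}=\Pi_t\xi$. Integrals with respect to $M$ are Itô integrals in the filtration $\mathcal F_t\vee\sigma(B_1)$, in which $M$ is a martingale.

**Theorem 6.3 (An optimal portfolio)** *In the market (6.4), let $f$ be locally absolutely continuous with $\mathbb E[f'(\xi)^2]<\infty$. Then the infimum in (1.3) is attained by $z=\mathbb E[F]$ and the admissible portfolio*

$$\pi^*(r)=f_1\big(B_1(r)+M(r)\big)+\int_0^r\Psi(t,r)\,f_2(\zeta_{t,r})\,dM(t).\tag{6.6}$$

The first term is the delta, evaluated with the forecast of the untraded factor. The second is a weighted sum of past revisions of that forecast, each multiplied by a gamma.

**Proof** *Step 1: integrability.* We have $\Phi'(v)=\mathbb E[f'(\xi)^2]<\infty$. Put $b(t)=\|M(t)\|^2$ and $\bar v(t)=t^{2H_1}+b(t)$, so that $\bar v(t)<v$ for $t<T$.

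The decomposition

$$\zeta_{t,r}=\Pi_t\xi+\int_r^T\Psi(t,s)\,dB_1(s)$$

is orthogonal. Since $\Psi\ge0$ and $\phi_1\ge0$, the norm of the last term decreases in $r$. Hence

$$\|\zeta_{t,r}\|^2\le\|\zeta_{t,t}\|^2=\bar v(t).\tag{6.7}$$

The integral over $[0,t]$ in (6.5) is at most $T^{2\kappa}/\kappa$, and $2\kappa<1$. So $\int_t^T\Psi(t,r)^2(T-r)^{2\kappa}dr\le c$ uniformly in $t$. By (6.1), (6.7), the Itô isometry and $db\le d\bar v$,

$$\mathbb E\int_0^T\pi^*(r)^2(T-r)^{2\kappa}dr\le c\,\Phi'(v)+c\int_0^T\Phi''(\bar v(t))\,db(t)\le c'\,\Phi'(v).\tag{6.8}$$

In particular (6.6) is defined for almost every $r$, and it is $\mathcal F_r$-measurable.

Since $0<\kappa<\frac12$, Schur's test with the function $x^{-1/2}$ shows that the kernel $x^{-\kappa}|x-y|^{2\kappa-1}y^{-\kappa}$ defines a bounded operator on $L^2(0,\infty)$. Thus

$$\int_0^T\!\!\int_0^T|\pi^*(r)||\pi^*(s)|\,\phi_1(r,s)\,dr\,ds\le c\int_0^T\pi^*(r)^2(T-r)^{2\kappa}dr .$$

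Together with (6.8), this shows that $u^*=(\pi^*,0)$ belongs to $L^2(\mu;\mathcal M_0)$.

*Step 2: the gain.* Fix a step function $h$. Let $\tilde f(x)=\sum a_nx^n$, which is an entire function, and put

$$\beta(t)=\langle B_1(t),h\rangle,\qquad\nu(t)=\langle M(t),h\rangle,$$

$$x(t,r)=\langle\zeta_{t,r},h\rangle=\nu(t)+\beta(t)-\int_t^r\Psi(t,s)\,d\beta(s).$$

The function $\beta$ is $C^1$, and $\nu$ is continuous with bounded variation. By (6.1) and the Itô isometry, respectively,

$$\mathbb E[\mathcal E(h)f_k(\zeta)]=\tilde f^{(k)}(\langle\zeta,h\rangle),\qquad\mathbb E\Big[\mathcal E(h)\int\psi\,dM\Big]=\int\mathbb E[\mathcal E(h)\psi(t)]\,d\nu(t).$$

Fubini's theorem and the ordinary chain rule now give

$$\begin{aligned}\mathbb E[\mathcal E(h)\langle u^*,h\rangle]&=\int_0^T\tilde f'(\beta+\nu)\,d\beta+\int_0^T\!\!\int_t^T\Psi(t,r)\tilde f''(x(t,r))\,d\beta(r)\,d\nu(t)\\&=\int_0^T\tilde f'(\beta+\nu)\,d\beta+\int_0^T\big[\tilde f'(x(t,t))-\tilde f'(x(t,T))\big]d\nu(t)\\&=\tilde f(\langle\xi,h\rangle)-\tilde f(0)-\int_0^T\tilde f'(\langle\Pi_t\xi,h\rangle)\,d\nu(t).\end{aligned}$$

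The last line is $\mathbb E[\mathcal E(h)(F-\mathbb E[F]-R^*)]=\mathbb E[\mathcal E(h)G^*]$.

We have $D\mathcal E(h)=\mathcal E(h)\otimes h$, and these exponentials span a dense subspace of $\mathbb D^{1,2}$. Hence $u^*\in\operatorname{Dom}\delta$ and $\delta(u^*)=G^*$. By Corollary 4.2, $u^*$ is optimal. $\square$

**Remark** The closure in Theorem 4.1 cannot be omitted. The obstruction is the one identified in [BE] and [Be].

Let $m=d=1$, $S=B$, $H>\frac12$ and $0<r<T$. Take $\xi=A_rB(T)$ and $F=|\xi|$. Then $J^*(F)=0$, $Q_r\xi=B(r)$ and $\|B(r)\|>\|\xi\|$. Suppose that $F=z+\delta(u)$ with $u\in\mathcal A$. Applying $Q_r$ to every factor in the $n$-th chaos gives

$$a_nB(r)^{\diamond n}=\delta(Q_ru_{n-1}).$$

The rule used here is immediate for simple portfolios and extends by Lemma 2.1. The right side has norm $O(\sqrt n)$, so the chaos norms of $F$ would decay geometrically. This is impossible, because $|\xi|\notin\mathbb D^{2,2}$.

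For the market (6.3) with $H_1\ne H_2$, Theorem 6.1 gives the exact value and the limit of the gains of every minimizing sequence. We do not decide for which nonlinear payoffs that limit is itself the gain of an admissible portfolio.
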